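# Tight One-Pass Guarantees for $(m_B,m_P)$-Monotone BP Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the one-pass maximization of $B+P$ over sets of at most $k$ elements, where $B$ is an $m_B$-monotone suBmodular function and $P$ is an $m_P$-monotone suPermodular function of curvature $\kappa$. Yang et al. obtained the guarantee $\frac{1-\kappa}{2-\kappa}(m_BB(O)+m_PP(O))$ against an optimal solution $O$. We give a deterministic algorithm that stores $\mathcal O_\varepsilon(k)$ elements and attains $\alpha B(O)+\gamma m_PP(O)-\mathcal O(\varepsilon)\mathrm{OPT}$ simultaneously for all non-negative $\alpha\leqslant 1/2$ and $\gamma\leqslant1-\kappa$ with $(1+m_B)\alpha+(1-m_B)\gamma\leqslant1$. For normalized $P$ this region is exact: any pair outside it requires storing a constant fraction of the stream. In particular, the optimal ratio is then $\min\{1/2,1-\kappa\}$ for every $m_B$. The algorithm ends with an exhaustive search of its memory. A polynomial-time variant attains $(\alpha,\gamma)=(m_B/2,1-\kappa)$.

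**Key words:** submodular maximization; supermodular curvature; monotonicity ratio; streaming model; hardness of approximation

## 1 Introduction

Many selection problems reward both diversity and complementarity. On a finite ground set $N$, diversity is modeled by a submodular function $B\colon2^N\to\mathbf R^+$, whose marginal values can only fall as the selected set grows. Complementarity is modeled by a supermodular function $P\colon 2^N\to\mathbf R^+$, whose marginal values can only rise. Bai and Bilmes [1] combined the two in the BP maximization problem

$$\max_{S\subseteq N,\ |S|\leqslant k}B(S)+P(S). \tag{1}$$

Its approximability depends on the curvature $\kappa$ of $P$. When the functions are not monotone, their monotonicity ratios $m_B$ and $m_P$ [2] measure how much value survives the addition of elements.

In the streaming version, the elements arrive in an arbitrary order and few of them can be kept. The main theorem of Yang, Gao, Han, Li, and Zhao [3, Theorem 2] gives a one-pass algorithm whose output has value at least

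$$\Big(\frac{1-\kappa}{2-\kappa}-\mathcal O(\varepsilon)\Big)\big(m_BB(O)+m_PP(O)\big),$$

where $O$ is an optimal solution. The coefficient of $B(O)$ vanishes when $m_B\to0$ or $\kappa\to1$, and the coefficient of $P(O)$ never exceeds $1/2$.

We determine which pairs of coefficients can be attained in one pass. Let

$$\mathcal R(m,\kappa)=\Big\{(\alpha,\gamma):\ 0\leqslant\alpha\leqslant\tfrac12,\ \ 0\leqslant\gamma\leqslant1-\kappa,\ \ (1+m)\alpha+(1-m)\gamma\leqslant1\Big\},$$

and let $\mathrm{OPT}$ be the optimal value of Problem (1). Our results are the following.

- We give a deterministic one-pass algorithm with value at least $\alpha B(O)+\gamma m_PP(O)-\mathcal O(\varepsilon)\mathrm{OPT}$ for all $(\alpha,\gamma)\in\mathcal R(m_B,\kappa)$. It stores $\mathcal O_\varepsilon(k)$ elements and needs no knowledge of $m_B$, $m_P$, or $\kappa$ (Theorems 1 and 2).
- In polynomial time, the same pass attains the pair $(m_B/2,1-\kappa)$ (Theorem 3).
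- For $P(\varnothing)=0$, no pair outside $\mathcal R(m_B,\kappa)$ can be attained by storing $o(|N|)$ elements, even with randomization and unlimited computation (Theorem 4).

Thus, for normalized $P$, the optimal approximation ratio is $\min\{1/2,1-\kappa\}$ and does not depend on $m_B$. The monotonicity ratio limits only the trade-off between the two coefficients, and only when $\kappa<1/2$.

These guarantees have two costs. First, the constant hidden in $\mathcal O_\varepsilon(\cdot)$ is $2^{\mathcal O(\varepsilon^{-3}\log(1/\varepsilon))}$, whereas the dependence on $1/\varepsilon$ in Ref. [3] is polynomial. Second, Theorem 2 uses $2^{\mathcal O_\varepsilon(k)}$ queries after the pass. For $m_B=0$, superpolynomially many queries are unavoidable in the semi-streaming setting [4].

**Paper organization.** Section 2 discusses earlier results and the ideas taken from them. Section 3 fixes the model and proves two elementary lemmas. Section 4 presents the algorithm with a known scale (Section 4.1), the full algorithm (Section 4.2), and the polynomial-time variant (Section 4.3). Section 5 proves the matching hardness, and Section 6 concludes.

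## 2 Related Work

For monotone submodular functions under a cardinality constraint, threshold algorithms attain $1/2-\varepsilon$ in one pass [5, 6], and this is optimal [7]. For non-negative submodular functions, Alaluf et al. [8] attain $1/2-\varepsilon$ with exponential post-processing. Hajiaghayi, Mittal, and Monemizadeh [4, Theorem 1.7] recently proved that the optimal semi-streaming ratio with polynomially many queries is $4/9$. Streaming algorithms for a submodular function minus a modular cost appear in Refs. [9, 10]. For monotone BP functions, Lu et al. [11] also obtained the ratio $(1-\kappa)/(2-\kappa)-\varepsilon$.

Submodular algorithms apply to Problem (1) once $P$ is replaced by the sum of its singleton values [1]. The table compares the resulting guarantees with ours, for $P(\varnothing)=0$ and with $\varepsilon$ suppressed.

| Algorithm | Coefficient of $B(O)$ | Coefficient of $P(O)$ | Time |
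|---|---|---|---|
| Ref. [3] | $m_B\frac{1-\kappa}{2-\kappa}$ | $\frac{1-\kappa}{2-\kappa}$ | polynomial |
| Ref. [4], after replacing $P$ | $\frac49$ | $\frac49(1-\kappa)$ | polynomial |
| Ref. [8], after replacing $P$ | $\frac12$ | $\frac12(1-\kappa)$ | exponential in $k$ |
| Theorem 3 | $\frac{m_B}2$ | $1-\kappa$ | polynomial |
| Theorem 2, first corner | $\frac12$ | $\min\{\frac12,1-\kappa\}$ | exponential in $k$ |
| Theorem 2, second corner | $\min\{\frac12,\frac{m_B+\kappa(1-m_B)}{1+m_B}\}$ | $1-\kappa$ | exponential in $k$ |

The closest technique is in Ref. [4, Section 14]. That algorithm runs a constant number of decision histories in parallel. Its analysis bounds the optimum by the value of a seed plus the value of the seed augmented with stored optimal elements. We use both ideas, together with the disjoint threshold solutions and exhaustive search of Ref. [8]. Our potential argument proves such a bound deterministically while keeping a modular term at full weight, which is what the optimal coefficient of $P(O)$ requires.

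The guessing of the scale follows Refs. [5, 6]. Section 4.3 uses the local-search inequality of Lee et al. [12], with the submodular and modular parts weighted differently as in Ref. [13].

Our main hard instance adapts the coverage construction of Feldman et al. [7], with weights that depend on $m_B$. We add a last element that destroys value, a device from the non-monotone lower bounds of Refs. [8, 14]. The bound $\gamma\leqslant1-\kappa$ is a streaming analogue of the offline hardness in Ref. [1].

## 3 Preliminary

For a set function $G$, write $G(X|Y)=G(X\cup Y)-G(Y)$. We write $X+e$ and $X-e$ for adding and removing an element, and $x^+=\max\{x,0\}$. A set is *feasible* if it has at most $k$ elements, where $k\geqslant1$.

**Definition 1** [2] For $m\in[0,1]$, a non-negative set function $G$ is *$m$-monotone* if $G(Y)\geqslant mG(X)$ whenever $X\subseteq Y$.

**Definition 2** For a non-negative supermodular function $P$, let $\ell(e)=P(e|\varnothing)^+$ and $\ell(X)=\sum_{e\in X}\ell(e)$. For $\kappa\in[0,1]$, we say that $P$ has *curvature at most $\kappa$* if

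$$(1-\kappa)P(e|N-e)\leqslant\ell(e)\quad\text{for all }e\in N.$$

If $P$ is normalized, meaning $P(\varnothing)=0$, then $\ell(e)=P(\{e\})$ and this is the curvature of Refs. [1, 3]. A normalized $P$ is automatically monotone, so one may take $m_P=1$. Normalization is implicit in Ref. [3], whose Lemma 1 uses $P(e|S)\geqslant P(\{e\})$ also for $S=\varnothing$. Our algorithms allow $P(\varnothing)>0$ as well.

**$(m_B,m_P)$-Monotone BP maximization problem.** We have value oracles for a non-negative $m_B$-monotone submodular function $B$ and a non-negative $m_P$-monotone supermodular function $P$ of curvature at most $\kappa$. The goal is to maximize $H=B+P$ over feasible sets.

An algorithm *stores $M$ elements* if it holds at most $M$ elements between arrivals. It may query any subset of the held elements and the arriving one. A discarded element is lost, and the output must consist of held elements.

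Let $F=B+\ell$, and let $V$ be the maximum of $F$ over feasible sets.

**Lemma 1** For disjoint $X,Y\subseteq N$ and $0\leqslant\gamma\leqslant1-\kappa$,

$$P(X\cup Y)\geqslant m_PP(X)+\ell(Y)\qquad\text{and}\qquad\ell(Y)\geqslant\gamma P(Y|X).$$

In particular, $F\leqslant H$ and $V\leqslant\mathrm{OPT}$.

**Proof** First add to $X$ the elements of $Y$ with $\ell(e)=0$. The value is then at least $m_PP(X)$. Each remaining element adds at least $P(e|\varnothing)=\ell(e)$, which proves the first inequality.

Supermodularity also gives $(1-\kappa)P(Y|X)\leqslant(1-\kappa)\sum_{e\in Y}P(e|N-e)\leqslant\ell(Y)$. Since $\ell(Y)\geqslant0$, the second inequality follows. ■

To *trim* a set $Y$ with respect to a function $\psi$, repeatedly delete an element minimizing $\psi(e|Y-e)$ until the set is feasible.

**Lemma 2** If $\psi$ is non-negative and submodular and $|Y|>k$, then trimming $Y$ gives a set $X$ with $\psi(X)\geqslant k\psi(Y)/|Y|$. Hence $F(Y)\leqslant V\max\{1,|Y|/k\}$ for all $Y\subseteq N$.

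**Proof** We have $\sum_{e\in Y}\psi(e|Y-e)\leqslant\psi(Y)-\psi(\varnothing)\leqslant\psi(Y)$. So a deletion from a set of size $i$ keeps at least the fraction $(i-1)/i$ of its value. Multiplying these fractions proves the claim. ■

Throughout, $1/\varepsilon$ is an integer and $\varepsilon\leqslant1/50$.

## 4 $(m_B,m_P)$-Monotone BP Maximization under Streaming

We first assume that the target coefficient $\alpha$ and an upper bound $\Lambda$ on $V$ are given.

**Theorem 1** Let $\alpha\in[0,1/2]$, $\Lambda>0$, and $\Lambda\geqslant V$, and let $W$ be the set stored by Algorithm 1. For every feasible $O$ and every $\gamma$ with $(\alpha,\gamma)\in\mathcal R(m_B,\kappa)$, some feasible $X\subseteq W$ satisfies

$$H(X)\geqslant\alpha B(O)+\gamma m_PP(O)-48\varepsilon\Lambda.$$

### 4.1 Threshold-tree algorithm

Set

$$h=\alpha B,\qquad g=h+\ell,\qquad u=\Lambda/k,\qquad\eta=\varepsilon u,$$

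$$\Gamma=\{\eta,2\eta,\dots,\varepsilon^{-3}\eta\},\qquad D=2\varepsilon^{-3},\qquad\zeta=2\varepsilon^4\Lambda.$$

Both $h$ and $g$ are non-negative and submodular. The algorithm grows a tree in which every node $v$ carries a set $S_v$. For each threshold $\tau\in\Gamma$, the node also has $\varepsilon^{-4}$ *buffers*, which are empty and open when the node is created.

---

**Algorithm 1 Threshold-tree$(\alpha,\Lambda)$**

1. Create a root of depth $0$ with $S_{\rm root}=\varnothing$.
2. **For** each arriving $e$, each node $v$ created before $e$ arrived, and each $\tau\in\Gamma$:
   - **If** some open buffer $T$ of $(v,\tau)$ has $g(e|S_v\cup T)\geqslant\tau$, add $e$ to the first such buffer.
   - **If** that buffer now has $g(T|S_v)\geqslant\varepsilon^3\Lambda$, close it. If in addition $v$ has depth less than $D$, create a child of $v$ with set $S_v\cup T$.
3. **Return** the tree and the union $W$ of all buffers.

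---

Every node has $\varepsilon^{-7}$ buffers, and each buffer produces at most one child. The total number of buffers is therefore at most a constant $K_\varepsilon=2^{\mathcal O(\varepsilon^{-3}\log(1/\varepsilon))}$.

In the analysis, a buffer is identified with its final content. The buffers of one pair $(v,\tau)$ are disjoint from each other and from $S_v$. Let $T^-$ be $T$ without its last element if $T$ is closed, and let $T^-=T$ otherwise. The admission and closing rules give

$$g(T|S_v)\geqslant\tau|T|,\qquad\eta|T^-|\leqslant g(T^-|S_v)<\varepsilon^3\Lambda. \tag{2}$$

Hence $|T^-|<\varepsilon^2k$ and $|T|\leqslant\lceil\varepsilon^2k\rceil$. We call $\varnothing$ and the sets $S_v\cup T$, where $T$ is a buffer of $v$, *candidates*. Every $S_v$ is a candidate.

Fix a feasible set $O$. For disjoint sets $S$ and $J$, define the *load* $n=|S|+|J|$ and the potential

$$\Pi(S,J)=h(S)+g(S\cup J).$$

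Since $h\leqslant F/2$ and $g\leqslant F$, Lemma 2 gives

$$\Pi(S,J)\leqslant\tfrac32u\max\{n,k\}. \tag{3}$$

We call $(S,J)$ a *good pair* if $S$ is a candidate, $J\subseteq(O\cap W)\setminus S$, $n\leqslant2k$, and

$$\Pi(S,J)\geqslant g(O)+4u(n-k)^+-48\varepsilon\Lambda. \tag{4}$$

We find a good pair by walking down the tree. The walk depends on $O$ and is used only in the analysis. A *state* is a pair $(v,J)$ with $J\subseteq O\setminus S_v$ such that every element of $J\setminus W$ arrives after $v$ is created. Thus every element of $J$ is either stored or still to come. The walk starts at $(\mathrm{root},O)$, where $\Pi\geqslant g(O)$. The next lemma describes one step.

**Lemma 3** Let $(v,J)$ be a state, let $S=S_v$ and $Y=S\cup J$, and suppose that $n=|Y|\leqslant2k$. For every $\tau\in\Gamma$, some buffer $T$ of $(v,\tau)$ has the following properties. Let $R$ be the set of elements of $J\setminus W$ that arrive while $T$ is open, and put

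$$S'=S\cup T,\qquad J'=J\setminus(T\cup R),\qquad n'=|S'|+|J'|.$$

(a) $\Pi(S',J')\geqslant\Pi(S,J)+\tau(n'-n)-\zeta$.

(b) $\sum_{o\in R}\big(g(o|Y-o)-\tau\big)\leqslant2\varepsilon^3\Lambda$.

(c) If $T$ never closes, then $J'\subseteq W$. If $T$ produces a child $v'$, then $(v',J')$ is a state.

**Proof** Let $X_1,X_2,\dots$ be pairwise disjoint sets, and let $I=\{j:h(X_j|Y)<0\}$. By submodularity and non-negativity,

$$\sum_{j\in I}h(X_j|Y)\geqslant h\Big(\bigcup_{j\in I}X_j\,\Big|\,Y\Big)\geqslant-h(Y).$$

Apply this to the buffers $T$ of $(v,\tau)$, and again to the sets $T^-$. Summed over these buffers, the quantity

$$\big(-h(T|Y)\big)^++\big(-h(T^-|Y)\big)^++\ell(T\cap J)$$

is at most $2h(Y)+\ell(Y)\leqslant F(Y)\leqslant2\Lambda$. Choose a buffer $T$ for which it is at most $2\varepsilon^4\Lambda=\zeta$.

An element $o\in R$ entered no buffer, so it failed the test for $T$. That is, $g(o|S\cup T_o)<\tau$ for some $T_o\subseteq T^-$. By submodularity,

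$$g(R|Z)\leqslant\tau|R|\quad\text{whenever }S\cup T^-\subseteq Z\text{ and }Z\cap R=\varnothing. \tag{5}$$

(a) We have $S'\cup J'=(Y\cup T)\setminus R$. Using Formula (5), the choice of $T$, and Formula (2) in turn,

$$\begin{aligned}\Pi(S',J')-\Pi(S,J)&\geqslant h(T|S)+g(T|Y)-\tau|R|\\&=g(T|S)+h(T|Y)-\ell(T\cap J)-\tau|R|\\&\geqslant\tau(|T|-|R|)-\zeta.\end{aligned}$$

The claim follows because $n'-n=|T\setminus J|-|R|$.

(b) Add the elements of $T^-$ to $Y\setminus R$ in arrival order. Each one either is already present or contributes at most its marginal value at admission, which was positive. Hence $g(T^-|Y\setminus R)\leqslant g(T^-|S)<\varepsilon^3\Lambda$. By the choice of $T$ and Formula (5),

$$g(Y)-\zeta\leqslant g(Y\cup T^-)\leqslant g\big((Y\setminus R)\cup T^-\big)+\tau|R|\leqslant g(Y\setminus R)+\varepsilon^3\Lambda+\tau|R|.$$

Now use $g(Y)-g(Y\setminus R)\geqslant\sum_{o\in R}g(o|Y-o)$ and $\zeta\leqslant\varepsilon^3\Lambda$.

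(c) An element of $J'\setminus W$ arrives after $v$ is created, but not while $T$ is open. It must therefore arrive after $T$ closes. ■

We treat small and large $k$ separately.

**Lemma 4** If $k\leqslant\varepsilon^{-2}$, then a good pair exists.

**Proof** Here $T^-=\varnothing$ for every buffer. We maintain a state $(v,J)$ of load at most $k$, and stop if $J=\varnothing$. Otherwise, let $Y=S_v\cup J$, and let $o^*\in J$ attain $w=\min_{o\in J}g(o|Y-o)$.

If $w<\eta$, delete $o^*$ from $J$. This lowers $\Pi$ by less than $\eta$.

If $w\geqslant\eta$, let $\tau=\eta\lfloor w/\eta\rfloor$. Then $\tau\in\Gamma$, because $w\leqslant F(\{o^*\})\leqslant\Lambda\leqslant\varepsilon^{-3}\eta$. Apply Lemma 3. Every $o\in J$ has $g(o|S_v)\geqslant w\geqslant\tau$, and $T$ is empty while it is open, so $R=\varnothing$. If $T$ never closes, then $J\subseteq W$ and we stop. Otherwise $T=\{e\}$, and it produces a child because $v$ has depth $|S_v|<k\leqslant D$. Move to that child.

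- If $e\in J$, then $e$ leaves $J$, the load is unchanged, and $\Pi$ falls by at most $\zeta$.
- If $e\notin J$, then the load rises by one and $\Pi$ changes by at least $\tau-\zeta$. Delete $o^*$ from $J$ to restore the load. This costs $g(o^*|Y+e-o^*)\leqslant w<\tau+\eta$.

Every round that does not stop shrinks $J$ by one element and loses at most $\eta+\zeta$. The total loss is at most $k(\eta+\zeta)\leqslant(\varepsilon+2\varepsilon^2)\Lambda$, so the final pair is good. ■

For large $k$, a buffer may admit many elements and reject many elements of $O$, and these two numbers need not agree. We keep them balanced by charging a slowly increasing price for the load.

**Lemma 5** If $k>\varepsilon^{-2}$, then a good pair exists.

**Proof** Let $L=2\varepsilon^2k$, so that every buffer has at most $L$ elements. Define

$$\theta(i)=\min\Big\{4u,\ 2\eta+\frac{\eta\,(i-k)^+}{L}\Big\},\qquad C(n)=\sum_{i=1}^n\theta(i),\qquad\Phi(S,J)=\Pi(S,J)-C(n).$$

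Initially $\Phi\geqslant g(O)-2\varepsilon\Lambda$. Since $\theta(i)=4u$ for $i\geqslant k+8\varepsilon k$, we have

$$C(n)\geqslant4u(n-k)^+-32\varepsilon\Lambda. \tag{6}$$

Each round starts from a state $(v,J)$ of load $n\leqslant2k$, with $Y=S_v\cup J$.

*Pruning.* While some $o\in J$ has $g(o|Y-o)<\theta(n)$, delete it from $J$ and update $Y$ and $n$. Each deletion increases $\Phi$. Afterwards, $g(o|Y-o)\geqslant\theta(n)$ for all $o\in J$.

*Taking a step.* Let $\tau=\eta(\lfloor\theta(n)/\eta\rfloor-1)$. Then $\tau\in\Gamma$ and $\tau+\eta\leqslant\theta(n)<\tau+2\eta$. Apply Lemma 3. Part (b) gives $\eta|R|\leqslant2\varepsilon^3\Lambda$, that is, $|R|\leqslant L$. Hence $|n'-n|\leqslant L$.

Every $i$ between $n$ and $n'$ therefore has $|\theta(i)-\theta(n)|\leqslant\eta$, and so $\tau\leqslant\theta(i)\leqslant\tau+3\eta$. For either sign of $n'-n$, this gives

$$C(n')-C(n)\leqslant\tau(n'-n)+3\eta|T|.$$

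By part (a), the step lowers $\Phi$ by at most $3\eta|T|+\zeta$.

*Bounding the total loss.* At most $D+1$ steps have been taken so far. Their buffers partition $S'$, and $|S'|\leqslant2k+L\leqslant3k$. Thus

$$\Phi(S',J')\geqslant g(O)-2\varepsilon\Lambda-9\eta k-(D+1)\zeta\geqslant g(O)-16\varepsilon\Lambda.$$

By Formula (6), the pair $(S',J')$ satisfies Formula (4). Moreover, $n'\leqslant2k$. Indeed, if $n'>k$, then Formulas (3) and (4) give $4u(n'-k)-48\varepsilon\Lambda\leqslant\frac32un'$, so $\frac52n'\leqslant(4+48\varepsilon)k<5k$.

*Continuing the walk.* If $T$ never closes, then $(S',J')$ is good by part (c). Otherwise, let $d$ be the depth of $v$. The set $S'$ consists of $d+1$ closed buffers, so

$$(d+1)\varepsilon^3\Lambda\leqslant g(S')\leqslant F(S')\leqslant2\Lambda.$$

Hence $d<D$, and $T$ produces a child $v'$. The next round starts from $(v',J')$. Since the depth grows in every round, the walk ends at a good pair. ■

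It remains to turn a good pair into a solution. This is the only part of the proof of Theorem 1 that uses $m_B$, $m_P$, and $\kappa$.

**Proof of Theorem 1** Take a good pair $(S,J)$. The function $\psi(X)=h(X\cap S)+g(X)$ is non-negative and submodular, and $\psi(S\cup J)=\Pi(S,J)$. Trim $S\cup J$ with respect to $\psi$ to obtain a feasible set $X$. By Lemma 2 and Formula (3), this loses at most $\frac32u(n-k)^+$. With $S_0=X\cap S$ and $J_0=X\cap J$, Formula (4) then gives

$$\alpha B(S_0)+\alpha B(X)+\ell(S_0)\geqslant\alpha B(O)+\ell(O\setminus J_0)-48\varepsilon\Lambda. \tag{7}$$

Let $\beta=\max\{\gamma,1/2\}$. Then $\alpha\leqslant\beta\leqslant1$ and $(1+m_B)\alpha+(1-m_B)\beta\leqslant1$. Since $B(X)\geqslant m_BB(S_0)$,

$$(1-\beta-\alpha)B(S_0)+(\beta-\alpha)B(X)\geqslant\big(1-(1+m_B)\alpha-(1-m_B)\beta\big)B(S_0)\geqslant0.$$

Lemma 1 gives $P(S_0)\geqslant\ell(S_0)$ and $P(X)\geqslant m_PP(J_0)+\ell(S_0)$. Therefore,

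$$\begin{aligned}(1-\beta)H(S_0)+\beta H(X)&\geqslant\alpha B(S_0)+\alpha B(X)+\ell(S_0)+\gamma m_PP(J_0)\\&\geqslant\alpha B(O)+\ell(O\setminus J_0)+\gamma m_PP(J_0)-48\varepsilon\Lambda\\&\geqslant\alpha B(O)+\gamma m_PP(O)-48\varepsilon\Lambda.\end{aligned}$$

The second step is Formula (7), and the third is Lemma 1 with the coefficient $\gamma m_P\leqslant1-\kappa$. Both $S_0$ and $X$ are feasible subsets of $W$, so the better of them proves the theorem. ■

### 4.2 Full threshold-tree algorithm

The full algorithm runs a tree for every $\alpha$ in a grid and every plausible scale $\Lambda$. It maintains a lower bound $\mu$ on $V$ and drops the scales below it.

---

**Algorithm 2 Full threshold-tree**

1. Set $\mu\leftarrow B(\varnothing)$.
2. **For** each arriving $e$:
   - Set $\mu\leftarrow\max\{\mu,F(\{e\})\}$.
   - For every buffer $T$ of every current tree $(\alpha,\Lambda)$, set $\mu\leftarrow\max\{\mu,\varepsilon\Lambda|T|/k\}$.
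   - Delete the trees with $\Lambda<\mu$.
   - Start Threshold-tree$(\alpha,\Lambda)$, unless it is already running, for every multiple $\alpha\in[0,1/2]$ of $\varepsilon$ and every $\Lambda\in\{2^i:i\in\mathbf Z\}\cap[\mu,k\mu/\varepsilon]$.
   - Feed $e$ to all current trees.
3. **Return** a feasible set of stored elements that maximizes $H$.

---

**Theorem 2** Algorithm 2 is deterministic, makes one pass, and stores $\mathcal O_\varepsilon(k)$ elements. It uses $\mathcal O_\varepsilon(\log 2k)$ queries per arrival and $2^{\mathcal O_\varepsilon(k)}$ queries after the pass. Its output $X$ satisfies

$$B(X)+P(X)\geqslant\alpha B(O)+\gamma m_PP(O)-97\varepsilon\,\mathrm{OPT}$$

for every feasible $O$ and every $(\alpha,\gamma)\in\mathcal R(m_B,\kappa)$. In particular, if $P(\varnothing)=0$, its approximation ratio is at least $\min\{1/2,1-\kappa\}-97\varepsilon$.

**Proof** Every buffer $T$ is feasible and satisfies $F(T)\geqslant g(T|\varnothing)\geqslant g(T|S_v)\geqslant\varepsilon\Lambda|T|/k$. Hence $\mu\leqslant V$ at all times. At the end, $V\leqslant k\mu$, because $F$ is subadditive.

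After $\mu$ is updated, every buffer at scale $\Lambda$ has at most $k\mu/(\varepsilon\Lambda)$ elements. These bounds sum to at most $2k/\varepsilon$ over the powers of two $\Lambda\geqslant\mu$. There are at most $1/\varepsilon$ values of $\alpha$, so at most $2K_\varepsilon k/\varepsilon^2+1$ elements are stored. There are $\mathcal O(\varepsilon^{-1}\log(k/\varepsilon))$ trees at any time, and the query bounds follow.

If $V=0$, then $B(O)=\ell(O)=0$. Lemma 1 gives $\gamma P(O)\leqslant P(\varnothing)$, so the empty set meets the bound.

Otherwise, let $\Lambda^*$ be the power of two in $[V,2V)$. The trees of scale $\Lambda^*$ are eventually started and are never deleted. An element that arrives before they start has $g(e|\varnothing)\leqslant F(\{e\})\leqslant\mu<\varepsilon\Lambda^*/k$ at that time, so Algorithm 1 would have ignored it. These trees are thus identical to trees run on the whole stream.

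Apply Theorem 1 with $\Lambda^*$ and $\alpha'=\varepsilon\lfloor\alpha/\varepsilon\rfloor$, noting that $(\alpha',\gamma)\in\mathcal R(m_B,\kappa)$. The total error is at most $\varepsilon B(O)+96\varepsilon V\leqslant97\varepsilon\,\mathrm{OPT}$. For the last claim, take $m_P=1$ and $\alpha=\gamma=\min\{1/2,1-\kappa\}$. ■

### 4.3 Polynomial-time algorithm

We now replace the exhaustive search in Step 3 of Algorithm 2 by local search.

---

**Algorithm 3 Local search after the stream**

1. **For** every remaining tree $(\alpha,\Lambda)$ with stored set $W$, every candidate $S$ of it with $|S|\leqslant2k$, and every $r\in\{0,\dots,k\}$:
   - Define $G(Z)=\frac12B(S\cup Z)+\ell(Z)$ for $Z\subseteq W\setminus S$, and set $Z\leftarrow\varnothing$.
   - **While** adding or swapping one element keeps $|Z|\leqslant r$ and raises $G$ by more than $\varepsilon\Lambda/k$, make that move.
   - Trim $S\cup Z$ with respect to $F$ and record the result.
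2. **Return** the set with the largest value of $H$ among $\varnothing$ and the recorded sets.

---

**Theorem 3** For fixed $\varepsilon$, the pass of Algorithm 2 followed by Algorithm 3 runs in polynomial time. For every feasible $O$, its output $X$ satisfies

$$B(X)+P(X)\geqslant\frac{m_B}2B(O)+(1-\kappa)m_PP(O)-99\varepsilon\,\mathrm{OPT}.$$

**Proof** In every search, $0\leqslant G\leqslant3V\leqslant3k\mu\leqslant3k\Lambda$, so there are at most $3k^2/\varepsilon$ moves. This proves the time bound. The case $V=0$ is handled as in Theorem 2.

For $V>0$, consider the tree with $\Lambda=\Lambda^*$ and $\alpha=\varepsilon\lfloor m_B/(2\varepsilon)\rfloor$. Let $(S,J)$ be a good pair for $O$, and let $Z$ be the local optimum found for $S$ and $r=|J|$.

Match the elements of $Z\setminus J$ to distinct elements of $J\setminus Z$. For a matched pair $(z,o)$, submodularity and local optimality give

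$$G(o|Z)-G(z|Z-z)\leqslant G(Z-z+o)-G(Z)\leqslant\eta.$$

If some $o\in J\setminus Z$ is unmatched, then $|Z|<r$, so $G(o|Z)\leqslant\eta$. Summing these at most $k$ inequalities and using submodularity, we obtain

$$2G(Z)\geqslant G(Z\cup J)+G(Z\cap J)-\varepsilon\Lambda.$$

Expanding $G$, and using $m_B$-monotonicity and $\alpha\leqslant m_B/2$, gives

$$F(S\cup Z)\geqslant\frac{m_B}2\big(B(S\cup J)+B(S)\big)+\ell(S\cup J)-\varepsilon\Lambda\geqslant\Pi(S,J)-\varepsilon\Lambda.$$

Since $|S\cup Z|\leqslant n$, trimming loses at most $u(n-k)^+$ by Lemma 2. By Formula (4), the recorded set $X'$ has $F(X')\geqslant\alpha B(O)+\ell(O)-49\varepsilon\Lambda$. Finally, Lemma 1 gives

$$H(X')\geqslant F(X')+m_PP(\varnothing),\qquad\ell(O)\geqslant(1-\kappa)m_P\big(P(O)-P(\varnothing)\big).$$

The claim follows from $\alpha\geqslant m_B/2-\varepsilon$ and $\Lambda\leqslant2\,\mathrm{OPT}$. ■

## 5 Hardness of $(m_B,m_P)$-Monotone BP Maximization under Streaming

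We show that $\mathcal R(m,\kappa)$ cannot be enlarged in the model of Section 3. The algorithm may be randomized. Its running time, number of queries, and auxiliary memory are unrestricted.

**Theorem 4** Let $m,\kappa\in[0,1]$ and $\alpha,\gamma\geqslant0$ with $(\alpha,\gamma)\notin\mathcal R(m,\kappa)$. There are an integer $k$ and a constant $c>0$ such that the following holds for infinitely many stream lengths $|N|$. For every one-pass algorithm that stores at most $c|N|$ elements, there is an instance on which its output $X$ satisfies

$$\mathbf E[B(X)+P(X)]<\alpha B(O)+\gamma P(O)$$

for every optimal solution $O$. In this instance, $B$ is $m$-monotone, $P$ has curvature at most $\kappa$, and $B(\varnothing)=P(\varnothing)=0$.

### 5.1 Hiding the optimal elements

Our streams begin with $q$ consecutive blocks of $t$ elements each. One *special* element is drawn from each block, uniformly and independently. We call the random instance *hiding* if there are functions $B^0$ and $P^0$, independent of the draw, with the following property. For every $i$, they agree with $B$ and $P$ on every subset of the first $i$ blocks that contains no special element of the first $i-1$ blocks.

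**Lemma 6** On a hiding instance, an algorithm that stores $M$ elements outputs a special element with probability at most $qM/t$.

**Proof** Fix the random bits of the algorithm, and run it on the blocks with the oracles $B^0$ and $P^0$. Let $E_i$ be the set it holds at the end of the $i$-th block. These sets do not depend on the draw. So, with probability at least $1-qM/t$, no $E_i$ contains the special element of the $i$-th block.

On this event, the real run coincides with the reference run, by induction on the blocks. Indeed, during the $i$-th block all earlier special elements have been discarded, so every permitted query has the same answer in both runs. Hence the real run discards every special element. ■

### 5.2 Hard instances

The next lemma gives the third inequality in the definition of $\mathcal R(m,\kappa)$.

**Lemma 7** Fix $m\in(0,1]$. For all large $q$ and all $t$, there is a hiding instance with $k=q+1$, a normalized $m$-monotone submodular $B$, and a non-negative normalized modular $P$, with the following properties. Here $Q$ depends only on $m$ and $q$, and $Q\to\infty$ as $q\to\infty$.

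(a) Every feasible set without special elements has value at most $Q+3$.

(b) Every optimal $O$ has $B(O)\geqslant(1+m-o(1))Q$ and $P(O)\geqslant(1-m)Q$, and $\mathrm{OPT}=\mathcal O(Q)$. These estimates hold as $q\to\infty$, uniformly in $t$.

**Proof** *Construction.* Let $\sigma=1/(1+m)$, and set

$$a_0=2,\qquad a_s=s^{\sigma-1},\qquad A_s=\sum_{r=0}^sa_r,\qquad\rho_s=\frac{ma_s}{A_s}\qquad(1\leqslant s\leqslant q),$$

with $A_0=a_0$. The blocks arrive in the order $N_q,N_{q-1},\dots,N_1$, followed by one further element $z$. Let $o_s$ be the special element of $N_s$.

For a set $X$, let $x_s$ be the number of non-special elements in $X\cap N_s$. For $0\leqslant r\leqslant q$, put

$$U_r(X)=\prod_{s=\max\{r,1\}}^q(1-\rho_s)^{x_s}.$$

With the convention $\mathbf 1[o_0\notin X]=1$, define

$$f_0(X)=\sum_{r=0}^qa_r\big(1-U_r(X)\big),\qquad f_1(X)=\sum_{r=0}^qa_r\big(1-U_r(X)\mathbf 1[o_r\notin X]\big),$$

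$$B(X)=mf_1(X)+(1-m)f_0(X)\mathbf 1[z\notin X].$$

Informally, region $r$ has weight $a_r$. An ordinary element of $N_s$ covers a random fraction $\rho_s$ of regions $0,\dots,s$. The element $o_s$ covers a core that makes up the fraction $m$ of region $s$. The element $z$ cancels all coverage outside the cores.

*Properties of $B$.* Both $f_0$ and $f_1$ are non-negative combinations of functions $1-\prod_{e\in X}(1-\pi_e)$ with $\pi_e\in[0,1]$. Hence they are normalized, monotone, and submodular.

For the function $f_0(X)\mathbf 1[z\notin X]$, the marginal value of $z$ is $-f_0(X)$, and that of $e\neq z$ is $f_0(e|X)\mathbf 1[z\notin X]$. Both are non-increasing in $X$, so $B$ is submodular.

Since $f_0\leqslant f_1$, we have $mf_1\leqslant B\leqslant f_1$. For $X\subseteq Y$, this gives $B(Y)\geqslant mf_1(X)\geqslant mB(X)$, so $B$ is $m$-monotone.

*The hiding property.* Let $B^0$ be $f_0$ evaluated as if no element were special. Consider $X\subseteq N_q\cup\dots\cup N_s$ containing none of $o_q,\dots,o_{s+1}$. If $o_s\notin X$, then $B(X)=f_0(X)=B^0(X)$. Otherwise, let $X'=X-o_s$. Then $U_r(X')=U_s(X')$ for all $r\leqslant s$, so

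$$B^0(o_s|X')=\rho_sA_sU_s(X')=ma_sU_s(X')=B(o_s|X').$$

Hence $B(X)=B^0(X)$ in this case too.

*The value of ordinary elements.* Comparing sums with integrals and using $1/\sigma\leqslant2$, we get

$$A_{s-1}\geqslant2+\frac{s^\sigma-1}{\sigma}\geqslant\frac{s^\sigma}\sigma,\qquad A_q=(1+m+o(1))q^\sigma.$$

Consequently,

$$-\ln(1-\rho_s)\leqslant\frac{\rho_s}{1-\rho_s}\leqslant\frac{ma_s}{A_{s-1}}\leqslant\frac{m\sigma}s=\frac{1-\sigma}s.$$

For every feasible $X$, it follows that

$$\sum_{r=1}^q\ln U_r(X)=\sum_{s=1}^qsx_s\ln(1-\rho_s)\geqslant-(1-\sigma)(q+1).$$

The inequality of arithmetic and geometric means now gives

$$\sum_{r=1}^qa_rU_r(X)\geqslant b_q:=q\,(q!)^{(\sigma-1)/q}\exp\Big(-\frac{(1-\sigma)(q+1)}q\Big).$$

By Stirling's formula, $b_q=(1+o(1))q^\sigma$. Set $Q=A_q-b_q=(m+o(1))q^\sigma$. Then $f_0(X)\leqslant Q$ for every feasible $X$, and $mA_q=(1+m+o(1))Q$.

*The function $P$.* Define $P(X)=((1-m)Q+3)\mathbf 1[z\in X]$. It vanishes on the blocks, so the instance is hiding with $P^0=0$.

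If a feasible $X$ has no special element, then $f_1(X)=f_0(X)\leqslant Q$. Its value is at most $Q$ if $z\notin X$, and at most $mQ+(1-m)Q+3$ if $z\in X$. This proves (a).

The set $\{o_1,\dots,o_q,z\}$ has value $m(A_q-2)+(1-m)Q+3$. A feasible set without $z$ has value at most $mA_q+(1-m)Q$, which is smaller. So every optimal $O$ contains $z$ and has $B(O)\geqslant m(A_q-2)$. Also, $\mathrm{OPT}\leqslant mA_q+(1-m)Q+3$. This proves (b). ■

**Proof of Theorem 4** It suffices to find hiding instances with fixed $q$ and $k$, and with arbitrary $t$, that have two properties. First, $\mathrm{OPT}$ is bounded independently of $t$. Second, for some $\Delta>0$ independent of $t$, every feasible set without special elements has value at most $\alpha B(O)+\gamma P(O)-\Delta$ for every optimal $O$.

Indeed, $|N|\leqslant qt+1$ in the instances below. By Lemma 6, outputs that contain a special element add at most $(qc|N|/t)\,\mathrm{OPT}$ to the expected value. This is less than $\Delta$ for a small constant $c$, and averaging over the draw gives a fixed instance.

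*Case 1: $\gamma>1-\kappa$.* Take $q=k$ and $B=0$. With $O^*$ denoting the set of special elements, let

$$P(X)=(1-\kappa)|X|+\kappa\big(|X\cap O^*|-1\big)^+.$$

This function is supermodular. Its marginal values lie in $[1-\kappa,1]$, so its curvature is at most $\kappa$. The instance is hiding with $P^0(X)=(1-\kappa)|X|$. The optimal value is $k-\kappa$, while a feasible set without special elements has value at most $(1-\kappa)k$. For large $k$, this is less than $\gamma(k-\kappa)$.

*Case 2: $\alpha>1/2$ or $(1+m)\alpha+(1-m)\gamma>1$.* There is a positive $m'\in[m,1]$ with $(1+m')\alpha+(1-m')\gamma>1$. If $\alpha>1/2$, take $m'=1$. Otherwise take $m'=m$, or a sufficiently small positive number if $m=0$.

Apply Lemma 7 with $m'$. The function $B$ is then also $m$-monotone, and $P$ has curvature $0$. Every optimal $O$ satisfies

$$\alpha B(O)+\gamma P(O)\geqslant\big((1+m')\alpha+(1-m')\gamma-o(1)\big)Q.$$

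For large $q$, this is at least $Q+4$, so we may take $\Delta=1$. ■

## 6 Conclusion

For normalized $P$, the coefficient pairs attainable in one pass, up to an arbitrarily small error, are exactly those in $\mathcal R(m_B,\kappa)$. A single deterministic algorithm with $\mathcal O_\varepsilon(k)$ stored elements attains all of them, and hence the optimal ratio $\min\{1/2,1-\kappa\}$. Polynomial time suffices for this ratio when $m_B\geqslant\min\{1,2(1-\kappa)\}$. Two questions remain open: whether the memory can be made polynomial in $1/\varepsilon$, and which pairs are attainable with polynomially many queries when $m_B<1$.
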